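\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Rates for Kaczmarz and Gauss-Seidel Algorithms\\ with Shifted Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Kaczmarz and Gauss-Seidel algorithms solve a linear system through a sequence of orthogonal projections. Entezari, Banerjee and Kalantari showed that volume sampling of blocks of size $n$ gives the mean-square rate $1-\tau_n$, where $\tau_n$ is an explicit function of the spectrum. We keep their iteration and block size, and sample according to the volumes of a shifted matrix. This strictly improves the worst-case rate for every non-constant spectrum, by a factor in the exponent that tends to $2$ as the system becomes nearly singular. We also prove a converse. For every spectrum there is a matrix on which no sampling distribution has a rate below $(1-g)^2$, where $g\le\min\{\tau_{n+1},(1+\sqrt2)\tau_n\}$, and $g=\tau_n$ for linear and exponential decay. The optimal worst-case rate is thus determined up to an absolute constant in the gap for all spectra and block sizes. For ill-conditioned spectra with linear, exponential or summable polynomial decay it equals $1-(2+o(1))\tau_n$. With over-relaxation the sharp constant becomes $4$.
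\end{abstract}

\section{Introduction}

Randomized row and coordinate methods solve a consistent system $Ax=b$ by visiting a few equations at a time, and their speed depends on how those equations are drawn. When single rows are drawn according to their squared lengths, the rate is governed by the ratio of the smallest eigenvalue to the trace \citep{sv,ll}. \citet{ebk} extended this to blocks of $n$ rows drawn according to their squared volumes. They computed the expected projector as a matrix polynomial and obtained a rate $1-\tau_n$ that depends only on the spectrum. Closely related formulas are due to \citet{rk} and \citet{mdk}, and \citet{xxz} treat rank-deficient and inconsistent systems.

For volume sampling this rate cannot be improved, because diagonal matrices attain it. This leaves two questions. Does another distribution on blocks of the same size have a better guarantee? And what is the best guarantee that a given spectrum allows?

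Later work has mostly taken other directions. Uniform sampling after a random transform reproduces the rate up to logarithmic factors \citep{dy}, and momentum accelerates it \citep{dnry}. For a fixed matrix one can optimize the probabilities numerically \citep{dsp,gr}, and the exact mean-square rate is the spectral radius of a second-moment operator \citep{awl,eb}. These descriptions depend on the individual rows and do not give the optimum in terms of the spectrum.

We show that a shift of the spectrum inside the sampling probabilities improves the exponent by a factor of up to two. We then construct, for each spectrum, a matrix that limits what any distribution can achieve. For the standard ill-conditioned decay profiles the two bounds agree to first order.

Both parts build on earlier ideas. Shifted determinantal sampling is used with regularized steps by \citet{ghl} and in the analysis of \citet{dnry}. For $n=1$ and square matrices it is the partially biased sampling of \citet{nsw}. The block analyses use the smallest eigenvalue of the expected regularized projector, which a shift only decreases. Our gain comes from second moments, and it holds for exact projections. The converse uses locally positive semidefinite matrices. \citet{bdss} confined their eigenvalues to a hyperbolicity cone and identified the diagonal-minus-rank-one family that we use as extremal; \citet{koz} showed that the cone is not always filled. Our contribution there is an estimate of how close this family comes for every prescribed spectrum. Lower bounds in a similar spirit are known in numerical integration \citep{hknv}.

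\section{Randomized Block Projections}

For the Kaczmarz algorithm let $C=A\in\R^{M\times N}$ have rank $N$, and let $z_k=x_k-x_\star$ be the error. For the Gauss-Seidel algorithm let $A\in\R^{N\times N}$ be positive definite, $C=A^{1/2}$ and $z_k=A^{1/2}(x_k-x_\star)$. In both cases the \emph{spectrum} is the list $\lambda=(\lambda_1\ge\dots\ge\lambda_N>0)$ of eigenvalues of $\Phi=C^TC$. Throughout, the block size satisfies $1\le n\le N-1$.

Let $C_S$ consist of the rows of $C$ indexed by $S$, and let $P_S$ be the orthogonal projector onto their span. A step of either algorithm on the block $S_k$ acts on the error as
\begin{equation}\label{eq:ap}
z_{k+1}=(I-P_{S_k})z_k .
\end{equation}

\subsection{Convergence Rate}

If the blocks are i.i.d.\ with law $p$, the mean-square rate is
\[
\rho(C,p)=\limsup_{k\to\infty}\Big(\max_{\norm{z_0}=1}\E\norm{z_k}^2\Big)^{1/k}.
\]
The usual one-step argument gives $\rho\le1-\lambda_{\min}(\E P_S)$. The best guarantee that the spectrum allows is measured by
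\begin{equation}\label{eq:minimax}
\Gamma_n(\lambda)=1-\sup_{C}\,\inf_{p}\,\rho(C,p).
\end{equation}
Here $C$ ranges over the matrices with spectrum $\lambda$, and $p$ over all laws on blocks of at most $n$ rows. The law may depend on $C$ in any way. Our bounds hold whether $C$ ranges over Kaczmarz matrices or only over Gauss-Seidel matrices.

\subsection{Volume Sampling}

Let $e_j$ be the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=0$, and put $h_j=e_j/e_{j-1}$. On the positive orthant $h_j$ is nondecreasing in each variable and concave \citep{ml}. We write $\lambda_{-i}$ for the list without its $i$th entry.

We use the main theorem of \citet{ebk} in the following form; see also \citet[Lemma~2.2]{xxz}. If a block of size $n$ is drawn with probability proportional to $\det(C_SC_S^T)$, then $\E P_S$ is a polynomial in $\Phi$, and its eigenvalue on the eigenvector of $\lambda_i$ is
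\begin{equation}\label{eq:ebk}
\frac{\lambda_i\,e_{n-1}(\lambda_{-i})}{e_n(\lambda)}=\frac{\lambda_i}{\lambda_i+h_n(\lambda_{-i})}.
\end{equation}
The smallest of these eigenvalues is
\[
\tau_n=\frac{\lambda_N}{\lambda_N+\mu_n},\qquad \mu_n=h_n(\lambda_1,\dots,\lambda_{N-1}).
\]
We set $\mu_0=\infty$, $\tau_0=0$, $\mu_N=0$ and $\tau_N=1$. If $C=\diag(\sqrt{\lambda_i})$ and $z_0$ is the last coordinate vector, the error is unchanged until row $N$ is drawn and vanishes afterwards. Then $\E\norm{z_k}^2=(1-\tau_n)^k$, so the worst-case rate of volume sampling is exactly $1-\tau_n$.

\section{Results}

For $\delta\ge0$, \emph{shifted volume sampling} draws a block of size $n$ with probability
\begin{equation}\label{eq:shift}
p_\delta(S)\ \propto\ \det(C_SXC_S^T),\qquad X=I+\delta\Phi^{-1}.
\end{equation}
When $C$ is square no inverse is needed, since $C_SXC_S^T=C_SC_S^T+\delta I$. In particular, Gauss-Seidel samples the principal minors of $A+\delta I$ and then takes its usual step with $A$.

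The gain from the shift is governed by
\begin{equation}\label{eq:theta}
\theta_n=(N-n+1)\,\frac{\tau_n-\tau_{n-1}}{1-\tau_{n-1}} .
\end{equation}
This number lies in $(0,1]$, is at most $N\tau_n$, and equals $1$ only for a constant spectrum. Theorem~\ref{thm:upper} shows that with an explicit $\delta$ the iteration (\ref{eq:ap}) satisfies, for every matrix,
\begin{equation}\label{eq:main}
\E\norm{z_k}^2\le\sqrt N\left(1-\frac{2\tau_n}{1+\sqrt{\theta_n(2-\theta_n)}}\right)^k\norm{z_0}^2 .
\end{equation}
The rate is strictly below $1-\tau_n$ unless all eigenvalues are equal.

For the converse put
\begin{equation}\label{eq:g}
\Delta_n=\sum_{i<N}\frac{\lambda_i\mu_n}{(\lambda_i+\mu_n)^2},\qquad
g_n=\min\Big\{\tau_{n+1},\ (1+\sqrt2)\,\tau_n,\ \frac{\tau_n}{1-1/\Delta_n}\Big\},
\end{equation}
where the last entry is omitted if $\Delta_n\le1$. We use the smaller value $g_n=\tau_n$ instead if $n\in\{1,N-1\}$, or if there are $r\ge1$ and $h\ge0$ with
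\begin{equation}\label{eq:regular}
\lambda_i=r\lambda_{i+1}+h\qquad(1\le i\le N-2).
\end{equation}
Condition (\ref{eq:regular}) covers linear and exponential decay and leaves $\lambda_N$ free. Theorem~\ref{thm:lower} gives a matrix with spectrum $\lambda$ on which every distribution has rate at least $(1-g_n)^2$. Consequently
\begin{equation}\label{eq:two}
\frac{2\tau_n}{1+\sqrt{\theta_n(2-\theta_n)}}\ \le\ \Gamma_n(\lambda)\ \le\ 2g_n .
\end{equation}
The two sides are always within an absolute constant of each other, and they agree to first order when $\theta_n\to0$ and $g_n/\tau_n\to1$. On the same matrix, even greedy or optimally planned sequences of blocks need more than $1/(8\tau_n)$ steps to halve the error. For over-relaxed steps there is an analogue of (\ref{eq:two}) with leading constant $4$ (Corollary~\ref{cor:opt}).

\section{Projections With Shifted Volume Sampling}

We first analyze a damped projector whose second moment can be computed exactly in a weighted norm. We then show that the exact projector has at least as good a rate. From now on we write $\tau,\mu,\theta,\Delta$ for $\tau_n,\mu_n,\theta_n,\Delta_n$.

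\subsection{Sensitivity of the Spectral Gap}

Let $a=(\lambda_1,\dots,\lambda_{N-1})$. For $i<N$ and $x>0$ define
\[
w_i=\frac{\lambda_i\,\partial_ih_n(a)}{\mu},\qquad s_i=\frac{\lambda_i}{\lambda_i+\mu},\qquad
\varphi(x)=\sum_{i<N}\frac{\lambda_i}{\lambda_i+x}.
\]

\begin{lemma}\label{lem:sym}
The following hold, with sums over $i<N$.
\begin{enumerate}
\item[(a)] $0<w_i\le\mu/\lambda_i$, $\ \sum w_i=1$ and $\sum(1+w_i)s_i=n$. In particular $n-1\le\varphi(\mu_n)\le n$.
\item[(b)] $\theta=\tau\big(1+\sum\partial_ih_n(a)\big)=\tau+(1-\tau)\sum w_i\lambda_N/\lambda_i$. Hence $\tau<\theta\le1$, and $\theta=1$ only for a constant spectrum.
\item[(c)] $|\varphi(x)-\varphi(\mu)|\ge\Delta\,|x-\mu|/\max\{x,\mu\}$ for all $x>0$, and $\theta\le N\tau\min\{1,2/\Delta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i$ and write $E_j=e_j(a_{-i})$, so that $e_j(a)=\lambda_iE_{j-1}+E_j$. Then
\[
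\partial_ih_n(a)=\frac{E_{n-1}^2-E_nE_{n-2}}{e_{n-1}(a)^2},
\]
which is positive by Newton's inequalities and $E_{n-1}>0$. Put $\pi_i=\lambda_iE_{n-1}/e_n(a)$ and $\pi_i'=\lambda_iE_{n-2}/e_{n-1}(a)$. These numbers lie in $[0,1]$, and by Euler's identity they sum over $i$ to $n$ and $n-1$. Logarithmic differentiation gives $w_i=\pi_i-\pi_i'$, so $\sum w_i=1$.

The definitions also give $\mu\pi_i=\lambda_i(1-\pi_i')$. Hence $w_i\le1-\pi_i'\le\mu/\lambda_i$. Substituting $\pi_i'=\pi_i-w_i$ in the same identity yields $\pi_i=(1+w_i)s_i$, and we sum over $i$.

(b) In $N-1$ variables $\sum_i\partial_ie_j=(N-j)e_{j-1}$. Therefore
\begin{equation}\label{eq:deriv}
1+\sum\partial_ih_n(a)=(N-n+1)\Big(1-\frac{\mu_n}{\mu_{n-1}}\Big).
\end{equation}
Multiplying by $\tau_n$ and using $\mu_j=\lambda_N(1-\tau_j)/\tau_j$ gives (\ref{eq:theta}). The second expression for $\theta$ follows from $\tau\mu=(1-\tau)\lambda_N$, and the remaining claims follow from (a).

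(c) The terms of $\varphi(x)-\varphi(\mu)$ have a common sign and absolute values $\lambda_i|x-\mu|/((\lambda_i+x)(\lambda_i+\mu))$. The first claim follows from $\lambda_i+x\le(\lambda_i+\mu)\max\{x,\mu\}/\mu$. By (\ref{eq:deriv}) we have $\mu_{n-1}>\mu_n$ and $\theta\le N\tau(1-\mu_n/\mu_{n-1})$. If $n\ge2$, part (a) for $n$ and $n-1$ gives $\varphi(\mu_n)-\varphi(\mu_{n-1})\le2$, so $1-\mu_n/\mu_{n-1}\le2/\Delta$. If $n=1$, then $\Delta\le\varphi(\mu)\le1$ and $\theta\le N\tau$ suffices.
\end{proof}

\subsection{Damped Projectors}

For a block of linearly independent rows define
\[
R_S=C_S^T(C_SXC_S^T)^{-1}C_S .
\]
Only such blocks have positive probability under (\ref{eq:shift}). Since $X\succeq I$, we have $0\preceq R_S\preceq P_S$.

\begin{lemma}[Weighted Contraction]\label{lem:damped}
Let $\delta\ge0$, $y=1+\delta/\lambda_N$, $0<\omega<2$ and $S\sim p_\delta$. Then
\[
\E\big[(I-\omega R_S)X(I-\omega R_S)\big]\preceq(1-\gamma)X,
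\]
where
\[
\gamma=\min\{\omega(2-\omega),\,F_\omega(y)\},\qquad F_\omega(y)=\frac{\omega\tau\,(2y-\omega)}{y\,(1-\theta+\theta y)} .
\]
\end{lemma}

\begin{proof}
The law $p_\delta$ is volume sampling for $CX^{1/2}$, whose Gram matrix is $\Phi+\delta I$. The orthogonal projector onto the rows of $C_SX^{1/2}$ is $X^{1/2}R_SX^{1/2}$. By (\ref{eq:ebk}) its mean is a polynomial in $\Phi$. By monotonicity of $h_n$, the eigenvalues $\nu_i$ of this mean satisfy
\[
\nu_i\ge\frac{\lambda_i+\delta}{\lambda_i+\delta+m},\qquad m=h_n(\lambda_1+\delta,\dots,\lambda_{N-1}+\delta).
\]
Let $\xi_i=\lambda_i/(\lambda_i+\delta)$. In an eigenbasis of $\Phi$ we have $X=\diag(1/\xi_i)$ and $\E R_S=\diag(\nu_i\xi_i)$. Because $R_SXR_S=R_S$,
\[
\E\big[(I-\omega R_S)X(I-\omega R_S)\big]=X-2\omega X\,\E R_S+\omega^2\,\E R_S
=X\diag\big(1-\omega\nu_i\xi_i(2-\omega\xi_i)\big).
\]
Moreover $\omega\nu_i\xi_i(2-\omega\xi_i)\ge f(\lambda_i)$, where
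\[
f(t)=\frac{\omega t\,\big((2-\omega)t+2\delta\big)}{(t+\delta)(t+\delta+m)} .
\]
It remains to show that $f(t)\ge\gamma$ for $t\ge\lambda_N$.

Concavity of $h_n$ and Lemma~\ref{lem:sym}(b) give
\[
\lambda_N+\delta+m\le\lambda_N+\mu+\delta\Big(1+\sum\partial_ih_n(a)\Big)=\frac{\lambda_N}{\tau}\,(1-\theta+\theta y).
\]
Thus $f(\lambda_N)\ge F_\omega(y)\ge\gamma$. Now consider the polynomial
\[
\omega t\big((2-\omega)t+2\delta\big)-\gamma(t+\delta)(t+\delta+m).
\]
It is convex because $\gamma\le\omega(2-\omega)$. It is nonpositive at $0$ and nonnegative at $\lambda_N$, so it is nonnegative on $[\lambda_N,\infty)$.
\end{proof}

We now choose the shift. For $1\le\omega<2$ put $\eta=\theta+2(1-\theta)/\omega\ge1$ and $\zeta=\sqrt{\eta/\theta}\ge1$, and take $y_\omega=\omega(1+\zeta)/2\ge1$. Then $2y_\omega-\omega=\omega\zeta$ and $1-\theta+\theta y_\omega=\omega\theta\zeta(1+\zeta)/2$, so
\begin{equation}\label{eq:best}
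F_\omega(y_\omega)=\frac{4\tau}{(\sqrt\theta+\sqrt\eta)^2}.
\end{equation}

\subsection{Exact and Relaxed Steps}

An exact projection may increase the norm defined by $X$, so Lemma~\ref{lem:damped} does not apply to it step by step. We compare the second-moment operators instead.

\begin{theorem}[Shifted Volume Sampling]\label{thm:upper}
Let $C$ be any matrix with spectrum $\lambda$, let $\delta=s\lambda_N$ with $s\ge0$, and draw the blocks in (\ref{eq:ap}) independently from $p_\delta$. Then
\[
\E\norm{z_k}^2\le\sqrt N\,(1-\gamma)^k\norm{z_0}^2,\qquad \gamma=\frac{1+2s}{(1+s)(1+\theta_ns)}\,\tau_n .
\]
The choice $s=\frac12\big(\sqrt{(2-\theta_n)/\theta_n}-1\big)$ gives (\ref{eq:main}), and then $\gamma>\tau_n$ unless the spectrum is constant.
\end{theorem}

\begin{proof}
With $y=1+s$ we have $\gamma=F_1(y)$. Since $\tau\le\theta\le1$, we have $F_1(y)\le(2y-1)/y^2\le1$. So $\gamma$ is the constant of Lemma~\ref{lem:damped} for $\omega=1$.

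On symmetric matrices with the Frobenius inner product, define the self-adjoint maps
\[
\mathcal T_P(Y)=\E[(I-P_S)Y(I-P_S)],\qquad \mathcal T_R(Y)=\E[(I-R_S)Y(I-R_S)].
\]
Every symmetric $Y$ satisfies $-cX\preceq Y\preceq cX$ for some $c$. The map $\mathcal T_R$ preserves the semidefinite order, so Lemma~\ref{lem:damped} places $\mathcal T_R^k(Y)$ between $\pm c(1-\gamma)^kX$. Hence the spectral radius of $\mathcal T_R$, which is also its norm, is at most $1-\gamma$.

Write $Q=I-P_S$ and $Q'=I-R_S$, so that $0\preceq Q\preceq Q'$. Then
\[
Q'\otimes Q'-Q\otimes Q=(Q'-Q)\otimes Q'+Q\otimes(Q'-Q)\succeq0 .
\]
Taking expectations gives $0\le\langle Y,\mathcal T_P(Y)\rangle\le\langle Y,\mathcal T_R(Y)\rangle$ for every symmetric $Y$. Thus $\norm{\mathcal T_P}\le1-\gamma$, and
\[
\E\norm{z_k}^2=\langle I,\mathcal T_P^k(z_0z_0^T)\rangle\le\sqrt N(1-\gamma)^k\norm{z_0}^2 .
\]
The stated choice of $s$ is $y=y_1$, for which $\eta=2-\theta$. Then (\ref{eq:best}) equals $2\tau/(1+\sqrt{\theta(2-\theta)})$. This exceeds $\tau$ when $\theta<1$, and Lemma~\ref{lem:sym}(b) completes the proof.
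\end{proof}

The shift does not need fine tuning: any $\delta$ with $\lambda_N\ll\delta\ll\lambda_N/\theta_n$ gives $\gamma=(2-o(1))\tau_n$.

The damped step can also be used directly and over-relaxed. For Gauss-Seidel it is $x_S\leftarrow x_S+\omega(A_{SS}+\delta I)^{-1}(b-Ax)_S$. For Kaczmarz it is $x\leftarrow x+\omega A_S^T(A_SXA_S^T)^{-1}(b-Ax)_S$.

\begin{theorem}[Over-Relaxation]\label{thm:relax}
Let $\omega=2/(1+\tau_n)$, $\delta=(y_\omega-1)\lambda_N$ and $z_{k+1}=(I-\omega R_{S_k})z_k$ with independent $S_k\sim p_\delta$. Then
\[
\E\norm{z_k}^2\le y_\omega\left(1-\frac{4\tau_n}{(\sqrt{\theta_n}+\sqrt{1+\tau_n})^2}\right)^k\norm{z_0}^2 .
\]
\end{theorem}

\begin{proof}
Here $\eta=1+\tau(1-\theta)\in[1,1+\tau]$ and $\omega(2-\omega)=4\tau/(1+\tau)^2$. Since $\sqrt\theta+\sqrt\eta\ge\tau+1$, the minimum in Lemma~\ref{lem:damped} is (\ref{eq:best}), which is at least $4\tau/(\sqrt\theta+\sqrt{1+\tau})^2$. Iterate the lemma and use $I\preceq X\preceq y_\omega I$.
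\end{proof}

\section{Worst-Case Matrices With a Given Spectrum}

We look for a matrix with a direction that is nearly orthogonal to every block at once. A symmetric matrix $B$ is \emph{$n$-locally positive semidefinite} if $v^TBv\ge0$ whenever $v$ has at most $n$ nonzero entries. Call $x>0$ \emph{attainable} if some such $N\times N$ matrix has eigenvalues $\lambda_1,\dots,\lambda_{N-1},-x$.

\subsection{Locally Positive Semidefinite Matrices}

\begin{lemma}\label{lem:reduce}
If $x$ is attainable, there are a positive definite $K$ with eigenvalues $\lambda_1,\dots,\lambda_N$ and a unit vector $u$ such that, for $C=K^{1/2}$,
\[
\norm{P_Su}^2\le\frac{\lambda_N}{\lambda_N+x}\qquad\text{whenever }|S|\le n .
\]
\end{lemma}

\begin{proof}
Let $B$ be as in the definition, let $u$ be its unit eigenvector for $-x$, and put $K=B+(\lambda_N+x)uu^T$. Then $K$ has the required eigenvalues and $Ku=\lambda_Nu$. The range of $P_S$ consists of the vectors $K^{1/2}v$ with $v$ supported on $S$. Such $v$ satisfy $v^TKv\ge(\lambda_N+x)(u^Tv)^2$. Maximizing over them gives
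\[
\norm{P_Su}^2=\max_{v\ne0}\frac{(u^TK^{1/2}v)^2}{v^TKv}=\max_{v\ne0}\frac{\lambda_N(u^Tv)^2}{v^TKv}\le\frac{\lambda_N}{\lambda_N+x}.\qedhere
\]
\end{proof}

For a positive vector $d$, with entrywise square root $\sqrt d$, let
\[
B(d)=\diag(d)-\tfrac1n\sqrt d\,\sqrt d^{\,T}.
\]
This is the family from \citet{bdss}. It is $n$-locally positive semidefinite by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:test}
Let $x>0$ and $p_i=\lambda_i/(\lambda_i+x)$. If $(p_1+\dots+p_j)+p_j\ge n$ for some $j\le N-1$, then $x$ is attainable. In particular, $x$ is attainable if $\varphi(x)\ge n$.
\end{lemma}

\begin{proof}
Take $d=(\lambda_1,\dots,\lambda_j,\lambda_j)$, and let $\beta_1\ge\dots\ge\beta_{j+1}$ be the eigenvalues of $B(d)$. Since $B(d)\preceq\diag(d)$, we have $\beta_i\le\lambda_i$ for $i\le j$. Let $T=\sum_i d_i/(d_i+x)\ge n$. The vector $v_i=\sqrt{d_i}/(d_i+x)$ satisfies $v^T(B(d)+xI)v=T-T^2/n\le0$, so $\beta_{j+1}\le-x$.

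Pad $B(d)$ with zeros to size $N\times N$. Keeping the eigenvectors, raise $\beta_1,\dots,\beta_j$ to $\lambda_1,\dots,\lambda_j$, the added zeros to $\lambda_{j+1},\dots,\lambda_{N-1}$, and $\beta_{j+1}$ to $-x$. This adds a positive semidefinite matrix, so the result is still $n$-locally positive semidefinite.
\end{proof}

\begin{lemma}[General Spectra]\label{lem:general}
Each of the numbers $\mu_{n+1}$, $\ (1-1/\Delta)\mu_n$ and $\mu_n/(1+\sqrt2)$ is attainable whenever it is positive.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sym}(a) for block size $n+1$ gives $\varphi(\mu_{n+1})\ge n$. For $x=(1-1/\Delta)\mu$, parts (a) and (c) give $\varphi(x)\ge\varphi(\mu)+1\ge n$. Lemma~\ref{lem:test} settles these two cases.

Now let $c=1+\sqrt2$ and $x=\mu/c$, and suppose that the condition of Lemma~\ref{lem:test} fails for every $j$. All indices below are at most $N-1$. Put
\[
q_i=1-p_i,\qquad U=\sum_{i<n}q_i,\qquad V=\sum_{i\ge n}p_i .
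\]
Failure at $j=N-1$ and at $j=n$ gives
\begin{equation}\label{eq:fail}
V<1+U,\qquad q_n>\tfrac12(1-U).
\end{equation}
The numbers $t_i=(\lambda_i+x)/(\lambda_i+\mu)$ are nonincreasing in $i$, and they satisfy $s_i=t_ip_i$ and $1-s_i=c\,t_iq_i$. By Lemma~\ref{lem:sym}(a),
\begin{equation}\label{eq:balance}
t_nV\ \ge\ \sum_{i\ge n}s_i\ =\ 1+\sum_{i<n}(1-s_i)-\sum_iw_is_i .
\end{equation}

We bound the last sum in two ways. First, it is at most $1$, so (\ref{eq:balance}) gives $V\ge cU$. Together with (\ref{eq:fail}) this shows $U<1$. Second, $w_i\le\mu/\lambda_i$ and $\mu s_i/\lambda_i=1-s_i$ give
\[
\sum_iw_is_i\le s_n+\sum_{i<n}\frac{\mu}{\lambda_i}(s_i-s_n)=s_n+\sum_{i<n}(1-s_i)-s_n\sum_{i<n}\frac\mu{\lambda_i}.
\]
Insert this in (\ref{eq:balance}) and use $\mu/\lambda_i\ge cq_i$. We obtain $t_nV\ge1-s_n+c\,s_nU=c\,t_n(q_n+p_nU)$. By (\ref{eq:fail}) and $U<1$,
\[
q_n+p_nU=U+q_n(1-U)\ge\tfrac12(1+U^2).
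\]
Hence $c<2(1+U)/(1+U^2)$. The right side has maximum $1+\sqrt2$, at $U=\sqrt2-1$. This is a contradiction.
\end{proof}

\subsection{Spectra With an Exact Construction}

No $x>\mu_n$ is attainable, since Lemma~\ref{lem:reduce} would then contradict (\ref{eq:ebk}). The next lemma reaches this limit. Its cases $n=1$ and $n=N-1$ are due to \citet{bdss}, and we include the short arguments.

\begin{lemma}\label{lem:exact}
If $n\in\{1,N-1\}$, or if (\ref{eq:regular}) holds, then $\mu_n$ is attainable.
\end{lemma}

\begin{proof}
For $n=1$ the numbers $\lambda_1,\dots,\lambda_{N-1},-\mu$ sum to zero. By the Schur--Horn theorem they are the eigenvalues of a symmetric matrix with zero diagonal. For $n=N-1$ their reciprocals sum to zero, so we may choose $B$ such that $B^{-1}$ has zero diagonal. Each principal submatrix of $B$ of order $N-1$ is then singular. By interlacing it has $N-2$ positive eigenvalues, so it is positive semidefinite.

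Now assume (\ref{eq:regular}). If $\lambda_1=\dots=\lambda_{N-1}$, then $\mu=\lambda_1(N-n)/n$ and Lemma~\ref{lem:test} applies with $j=N-1$. Otherwise these eigenvalues are distinct. List them as $b_1<\dots<b_{N-1}$, so that $b_{i+1}=\psi(b_i)$ for $\psi(t)=rt+h$. We will find a positive $d\in\R^N$ such that $B(d)$ has characteristic polynomial
\[
\chi(t)=(t+\mu)\prod_{i<N}(t-b_i).
\]

\emph{Reduction to real roots.} If $q(t)=\prod_{i\le N}(t-d_i)$, the characteristic polynomial of $B(d)$ is
\begin{equation}\label{eq:char}
q(t)\Big(1+\frac1n\sum_i\frac{d_i}{t-d_i}\Big)=\frac{(n-N)q(t)+tq'(t)}n=\frac{t^{N-n+1}}{n}\big(t^{n-N}q(t)\big)' .
\end{equation}
The coefficient of $t^{N-n}$ in $\chi$ is $\pm(e_n(a)-\mu e_{n-1}(a))=0$. So $n\,t^{n-N-1}\chi(t)$ has no $t^{-1}$ term, and each of its primitives on $(0,\infty)$ has the form $G(t)=t^{n-N}q(t)$ with $q$ monic of degree $N$ and $q(0)\neq0$. By (\ref{eq:char}) it suffices to choose the constant of integration so that $G$ has $N$ positive zeros.

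The points $b_i$ cut $(0,\infty)$ into $N$ open intervals, on which $G$ is strictly monotone in alternating directions. Let $J_0,\dots,J_{N-1}$ be their images. Both $J_0$ and $J_{N-1}$ are half-lines, because $|G|\to\infty$ at $0$ and at $\infty$. Two consecutive images share an endpoint and lie on the same side of it, so the shorter is contained in the longer. Suppose the lengths are first nonincreasing and then nondecreasing. Then every image contains the shortest one, and we can choose the constant so that $0$ lies in all of them. This gives the $N$ zeros.

\emph{The lengths.} For $1\le i\le N-2$ the length of $J_i$ is $\ell_i=\int_{b_i}^{b_{i+1}}|G'|$. For $i\le N-3$, the substitution $t\mapsto\psi(t)$ and the identity $\psi(t)-b_{j+1}=r(t-b_j)$ give
\[
\ell_{i+1}=\int_{b_i}^{b_{i+1}}|G'(t)|\,H(t)\,dt,\qquad
H(t)=r^{N-1}\,\frac{\psi(t)-b_1}{b_{N-1}-t}\cdot\frac{\psi(t)+\mu}{t+\mu}\Big(\frac t{\psi(t)}\Big)^{N-n+1}.
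\]
The first fraction is positive and increasing on $(b_1,b_{N-1})$. The product of the last two factors has logarithmic derivative
\[
\frac{(r-1)\mu-h}{(t+\mu)(\psi(t)+\mu)}+\frac{(N-n+1)h}{t\,\psi(t)}\ \ge\ 0 .
\]
So $H$ is increasing. The ratio $\ell_{i+1}/\ell_i$ is an average of $H$ over $(b_i,b_{i+1})$, and therefore increases with $i$. The lengths thus have the required shape.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}[Lower Bound for Every Spectrum]\label{thm:lower}
For every spectrum $\lambda$ and every $1\le n<N$ there are a positive definite $C$ with that spectrum and a unit vector $u$ such that $\norm{P_Su}^2\le g_n$ for all $|S|\le n$. Starting from $z_0=u$, the following hold for all $k$.
\begin{enumerate}
\item[(a)] Let $z_{k+1}=(I-W_k)z_k$, where the pairs $(S_k,W_k)$ are i.i.d., $|S_k|\le n$, and $W_k$ is symmetric with $0\preceq W_k\preceq\omega P_{S_k}$. Then $\E\norm{z_k}^2\ge\max\{1-\omega g_n,0\}^{2k}$. In particular $\rho(C,p)\ge(1-g_n)^2$ for every law $p$.
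\item[(b)] For every sequence of blocks of at most $n$ rows, however chosen, the iteration (\ref{eq:ap}) satisfies
\[
\norm{z_k}\ge\frac{1-kg_n}{1+kg_n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:reduce} with Lemmas~\ref{lem:general} and~\ref{lem:exact}, using $\lambda_N/(\lambda_N+\mu/c)\le c\tau$ for $c\ge1$. This gives $C$ and $u$.

(a) Let $\bar W=\E W_0$, so that $u^T\bar Wu\le\omega g_n$. Apply Jensen's inequality first to the expectation and then to the spectral measure of $\bar W$ at $u$:
\[
\E\norm{z_k}^2\ge\norm{\E z_k}^2=u^T(I-\bar W)^{2k}u\ge(1-u^T\bar Wu)^{2k}.
\]

(b) By Pythagoras' theorem $\sum_{t<k}\norm{P_{S_t}z_t}^2=1-\norm{z_k}^2$. The Cauchy--Schwarz inequality then gives
\[
0\le1-\norm{z_k}\le\langle u,u-z_k\rangle=\sum_{t<k}\langle P_{S_t}u,P_{S_t}z_t\rangle\le\sqrt{kg_n(1-\norm{z_k}^2)} .
\]
Squaring and cancelling yields $1-\norm{z_k}\le kg_n(1+\norm{z_k})$, which is the claim.
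\end{proof}

The example serves for Kaczmarz with $A=C$ and for Gauss-Seidel with $A=C^2$. Splitting a row into parallel copies with the same total squared length gives examples with any $M\ge N$. By (b), halving the error takes at least $1/(3g_n)>1/(8\tau_n)$ steps. A geometric lower bound for arbitrary sequences cannot hold for all spectra, since Gauss-Seidel with a constant spectrum terminates after one sweep.

Define $\Gamma_n^{\rm rel}$ as in (\ref{eq:minimax}), with the infimum taken over all methods in Theorem~\ref{thm:lower}(a) with $\omega=2$. This class contains the relaxed projections with parameter in $[0,2]$ and the method of Theorem~\ref{thm:relax}. Theorems~\ref{thm:upper}--\ref{thm:lower} now give the following.

\begin{corollary}[Optimal Rates]\label{cor:opt}
For every spectrum and every $1\le n<N$,
\[
\frac{2\tau_n}{1+\sqrt{\theta_n(2-\theta_n)}}\le\Gamma_n(\lambda)\le2g_n,\qquad
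\frac{4\tau_n}{(\sqrt{\theta_n}+\sqrt{1+\tau_n})^2}\le\Gamma_n^{\rm rel}(\lambda)\le4g_n .
\]
Suppose that $\theta_n\to0$ along a sequence of spectra and block sizes, and that either $g_n=\tau_n$ or $\Delta_n\to\infty$. Then $\Gamma_n=(2+o(1))\tau_n$ and $\Gamma_n^{\rm rel}=(4+o(1))\tau_n$, and shifted volume sampling attains both.
\end{corollary}

\section{Examples}

We evaluate the bounds for the two decay profiles illustrated by \citet{ebk} and for power laws.

\paragraph{Exponential decay.} Let $\lambda_i=r^{N-i}$ with $r>1$. Then $g_n=\tau_n$, and the $q$-binomial theorem gives
\[
\tau_n=\frac{r^n-1}{r^N-1},\qquad \theta_n=\frac{(N-n+1)(r-1)}{r^{N-n+1}-1}.
\]
So $\Gamma_n/\tau_n\to2$ exponentially fast in $N-n$. For $r=2$ and $N-n\ge19$ we get $1.98\,\tau_n\le\Gamma_n\le2\tau_n$, whereas the worst-case gap of volume sampling is $\tau_n$.

\paragraph{Polynomial decay.} First let the spectrum be arbitrary, with $2\le n<N/2$, and put $L=\lambda_{\lceil n/2\rceil}/\lambda_{2n}$. Monotonicity of $h_n$ gives
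\begin{equation}\label{eq:mulow}
\mu_n\ge\lambda_j\,\frac{j-n+1}{n}\qquad(n\le j<N),
\end{equation}
and in particular $\mu_n\ge\lambda_{2n}$. Hence $1-s_i\ge1/(1+L)$ for $i\ge\lceil n/2\rceil$. By Lemma~\ref{lem:sym}(a) these $s_i$ sum to at least $\lfloor n/2\rfloor$, so $\Delta_n=\sum s_i(1-s_i)\ge\lfloor n/2\rfloor/(1+L)$. Lemma~\ref{lem:sym}(c) and Corollary~\ref{cor:opt} now give
\[
\theta_n=O(N\tau_n/n),\qquad \Gamma_n=2\tau_n\Big(1+O\big(1/n+\sqrt{N\tau_n/n}\big)\Big),
\]
with constants depending only on $L$. For $\lambda_i=i^{-\alpha}$ with $\alpha>1$ we have $L\le4^\alpha$ and $\tau_n\le(2n/N)^\alpha$. Thus $\Gamma_n=(2+o(1))\tau_n$ whenever $n\to\infty$ and $n/N\to0$.

\paragraph{Linear decay.} Let $\lambda_i=N+1-i$ and $n\le N/4$. Then $g_n=\tau_n$ and $L\le2$, and (\ref{eq:mulow}) with $j=\lfloor N/2\rfloor$ gives $\tau_n\le8n/N^2$. The preceding estimate, or $\theta_1=N\tau_1$ when $n=1$, shows that $\theta_n=O(1/N)$. Therefore $\Gamma_n=2\tau_n(1-O(N^{-1/2}))$, uniformly in $n\le N/4$.

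\section{Conclusion}

Shifting the spectrum in the sampling probabilities improves the rate of \citet{ebk} for every non-constant spectrum, with the same projections and the same block size. The improvement in the exponent approaches a factor of two, or four with over-relaxation. For the ill-conditioned decay profiles above these factors are optimal among all sampling distributions, and for every spectrum the resulting gap is optimal up to an absolute constant.

We do not determine the exact constant when $\theta_n$ is not small, or for irregular spectra with bounded $\Delta_n$. The results count iterations and leave out the cost of sampling. For square systems the sampler is an ordinary volume sampler applied to a shifted matrix, while for tall systems (\ref{eq:shift}) also involves the projector onto the column space. Methods that carry additional vectors, such as momentum methods, lie outside the class considered here and can converge faster.

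\end{document}
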